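# Hypothesis Selection without Partition Functions via Short Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ candidate densities and $n$ samples from an arbitrary distribution, classical tournaments select a candidate with squared Hellinger error $O(\eta+\log N/n)$, where $\eta$ is the error of the best candidate. These methods need normalized densities, whereas an energy-based model provides only an unnormalized density and an MCMC kernel. We determine the cost of this restriction. Suppose that the kernels are reversible with spectral gap $\gamma$, that chains have length at most $k$, and that each kernel may be called $B\ge\max\{3,(nk)^2\}$ times. We prove that the minimax risk is, up to universal constants,
$$
\min\left\{1,\ \Big(\eta+\frac{\log N}{n}\Big)\Big(1+\frac{1}{\gamma k\min\{k,\log B\}}\Big)\right\}.
$$
Thus one-step methods pay a factor of order $1/\gamma$. Chains of length $\gamma^{-1/2}$ recover the classical rate, but only with exponentially many calls. The upper bound is attained by the *bridge tournament*, which tests the stationarity equation of each candidate against bounded pairwise critics. It needs no realizability, bounded density ratios, warm starts, or knowledge of $\gamma$.

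## 1 Introduction

### 1.1 Motivation

Hypothesis selection is the task of choosing, from a finite list of distributions, one that is nearly as close to the data distribution as the best in the list. It underlies hold-out validation and minimax density estimation. For normalized densities, the optimal rate is known with no assumptions on the candidates or the data (Le Cam, 1973; Birgé, 1983; Baraud, Birgé and Sart, 2017).

Markov random fields, Boltzmann machines and neural energy-based models fall outside this theory because their partition functions are intractable. They are usually compared through local information, such as derivatives of the energy or a few Markov transitions started at the data. Existing analyses connect the accuracy of particular local criteria to the mixing of particular chains. They leave open whether every sampler with a spectral gap yields an oracle inequality, and how long its chains must be.

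Sampling from each candidate does not settle this. A spectral gap bounds the mixing time only from a warm start, and the data may lie arbitrarily far in the tail of a poor candidate.

### 1.2 Contributions

We introduce the bridge tournament and prove a Hellinger oracle inequality for arbitrary candidates and data (Theorem 5.1). With one chain of length $k$ per observation and candidate, its error is at most a constant times $(\eta+\log N/n)(1+1/(\gamma k))$. This version allows nonreversible kernels.

For reversible kernels, we combine several chains with signed polynomial weights. Using $e^{O(m)}$ chains per observation replaces $\gamma k$ by $\gamma km$, for any $m\le k$.

We then prove a lower bound for all selection rules, including those that branch chains and switch kernels adaptively (Theorem 5.2). The bounds match up to universal constants when $B\ge(nk)^2$. They also match for every budget when $k=1$ or $k\ge1/\gamma$. In the remaining cases they differ by at most a factor of order $\min\{k,\log B\}$.

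### 1.3 Related work

**Hypothesis selection.** Robust Hellinger tournaments are due to Le Cam (1973) and Birgé (1983). Minimizing the largest of a family of bounded antisymmetric statistics, as we do, is the principle of $\rho$-estimation (Baraud, Birgé and Sart, 2017). Total-variation analogues appear in Devroye and Lugosi (2001). All of these procedures compare normalized densities.

**Unnormalized models.** The closest guarantees are those of Koehler, Heckett and Risteski (2023). They give finite-sample KL bounds for score matching and pseudolikelihood under log-Sobolev or entropy-tensorization inequalities, which are stronger than a spectral gap. Their Poincaré-based bounds, and those of Qin and Risteski (2024) for general diffusions, concern asymptotic covariances in correctly specified parametric models.

Jiang et al. (2018) and Glaser, Huang and Gretton (2024) analyze contrastive divergence for correctly specified exponential families and sufficiently long chains. Besag and Clifford (1989) and Dombowsky, Engelhardt and Ramdas (2026) obtain valid tests from chains started at the data. We are not aware of an earlier Hellinger oracle inequality based on spectral gaps alone, or of a minimax rate in terms of chain length.

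**Techniques.** We test a fixed-point equation against critics built from pairs of candidates, and convert the resulting quadratic form into an error bound by coercivity. Van der Laan, Syrgkanis and Kallus (2026) use this technique for Bellman equations. Our critic is the logistic function of Bennett (1976), also used in bridge sampling (Meng and Wong, 1996) and noise-contrastive estimation (Gutmann and Hyvärinen, 2010).

Polynomial acceleration of reversible chains is classical (Sachdeva and Vishnoi, 2014). The trade-off between polynomial degree and sampling variance also appears in support-size estimation (Wu and Yang, 2019).

## 2 Setup

### 2.1 Candidates, kernels and data

Let $u_1,\dots,u_N:\mathcal X\to[0,\infty)$ be functions on a $\sigma$-finite measure space $(\mathcal X,\mu)$. The candidates are $p_i:=u_i/Z_i$, where the constants $Z_i:=\int u_i\,d\mu\in(0,\infty)$ are unknown. We observe independent draws $Y_1,\dots,Y_n,X_1,\dots,X_n$ from an arbitrary distribution $p$.

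Error is measured by $H^2(p,q):=\int(\sqrt p-\sqrt q)^2\in[0,2]$. Write $\langle f,g\rangle_i:=\mathbb E_{p_i}[fg]$. Throughout, $c$ and $C$ denote positive universal constants.

Each candidate has a Markov kernel $K_i$. We use the following conditions.

- **(A1) Invariance.** $p_iK_i=p_i$ for every $i$.
- **(A2) Spectral gaps.** There are $\gamma_i\in[0,1]$ such that $\langle f,(I-K_i)f\rangle_i\ge\gamma_i\operatorname{Var}_{p_i}(f)$ for all $f\in L^2(p_i)$.
- **(A3) Reversibility.** Each $K_i$ is self-adjoint on $L^2(p_i)$.

### 2.2 Access model and minimax risk

A learner starts by holding the data points, which have *depth* zero. It may do the following:

- evaluate every $u_i$ at any point that it holds;
- call any $K_i$ at a held point of depth $d<k$, and receive a point of depth $d+1$;
- name up to $B$ points that it does not yet hold, which then have depth zero.

Each kernel may be called at most $B$ times. The third option covers chains started from noise. The learner may be adaptive and randomized, knows $(\mathcal X,\mu)$ and all numerical parameters, and returns an index $\hat\imath$.

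Let $\mathcal R$ be the minimax value of $\mathbb E H^2(p_{\hat\imath},p)$ over these learners. The worst case is taken over all spaces and instances that satisfy (A1)–(A3) with $\min_i\gamma_i\ge\gamma$ and $\min_iH^2(p_i,p)\le\eta$.

## 3 Motivation and key ideas for the bridge tournament

### 3.1 Existing criteria

Likelihood-ratio and Scheffé tests require $Z_i/Z_j$. The stationarity equation
$$
\mathbb E_{p_i}[(I-K_i)g]=0
$$
does not, and one transition per observation suffices to check it for a given critic $g$.

The difficulty is the choice of $g$. The critic $\log(u_j/u_i)$ needs no normalization, but it is unbounded, so a few outliers can control its moment. A bounded transformation of it must be centered somewhere, and the natural center depends on $Z_i/Z_j$.

### 3.2 Key ideas behind the bridge tournament

The construction rests on three facts. First, a suitably weighted moment has the correct sign for every centering. For $\kappa>0$, the critic $g=p_j/(p_j+\kappa p_i)$ satisfies
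$$
p_j(1-g)=\kappa\,p_i\,g. \tag{1}
$$
With $Q_i=I-K_i$, it follows that
$$
\mathbb E_{p_i}[(1-g)Q_ig]=-\langle g,Q_ig\rangle_i,
\qquad
\mathbb E_{p_j}[(1-g)Q_ig]=\kappa\langle g,Q_ig\rangle_i. \tag{2}
$$
In both cases the second moment is at most twice the absolute mean. The sign therefore survives clipping and small Hellinger perturbations.

Second, the two kernels together identify the Hellinger distance. Under $p_j$, the moments computed from $K_j$ and $K_i$ control $\operatorname{Var}_{p_j}(g)$ and $\kappa\operatorname{Var}_{p_i}(g)$, respectively. Their sum obeys the identity
$$
\operatorname{Var}_{p_j}(g)+\kappa\operatorname{Var}_{p_i}(g)
=(1-\mathbb E_{p_j}g)(\mathbb E_{p_j}g-\mathbb E_{p_i}g). \tag{3}
$$
If $1/2$ is an approximate median of $g$ under $p_j$, the right side is at least $cH^2(p_i,p_j)$. A sample median of $u_j/u_i$ thus gives an adequate centering, even when it is far from $Z_j/Z_i$.

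Third, (2) remains true when $Q_i$ is any polynomial in $K_i$ that vanishes at $1$. A bounded polynomial of degree $m$ can enlarge a small spectral gap by a factor of order $m^2$. Its coefficients are exponentially large, so we average over many chains before clipping.

## 4 Algorithms

### 4.1 Probes

A *probe* for candidate $i$ runs chains from a point $x$ and returns a random linear functional $f\mapsto\widehat Q_if(x)$. Let $\bar K_i:=(I+K_i)/2$. One step of $\bar K_i$ needs at most one call to $K_i$.

**Single-chain probe.** Run $k$ steps of $\bar K_i$ from $x$, ending at $x_k$, and set
$$
\widehat Q_if(x):=f(x)-f(x_k).
$$

**Accelerated probe of order $m\in\{1,\dots,k\}$.** Let $T_d$ be the Chebyshev polynomial of degree $d$. Define the Fejér polynomial and its coefficients by
$$
F_m(z):=\frac1{(m+1)^2}\sum_{a,b=0}^mT_{|a-b|}(z)=\sum_{l=0}^m a_lz^l.
$$
Set $s:=\lfloor k/m\rfloor$ and $R:=30\cdot9^m$. Run $R$ independent $\bar K_i$-chains $(x^r_t)_{t\le ms}$ from $x$, and set
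$$
\widehat Q_if(x):=\frac1R\sum_{r=1}^R\sum_{l=1}^m a_l\{f(x)-f(x^r_{ls})\}.
$$

### 4.2 The bridge tournament

Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

1. Retain the candidates $i$ for which $u_i(Y_t)>0$ for more than half of the indices $t$. If there are none, return $1$.
2. For retained $i<j$, let $c_{ij}$ be a sample median of $u_j(Y_t)/u_i(Y_t)$, with $0/0:=1$. Step 1 ensures that $c_{ij}\in(0,\infty)$. Set $c_{ji}:=1/c_{ij}$.
3. For retained $i\ne j$, define $g_{ij}:=u_j/(u_j+c_{ij}u_i)$, with value $1/2$ where both functions vanish. Then $g_{ji}=1-g_{ij}$.
4. Run one probe for each retained $i$ and each $X_t$, and compute
$$
\widehat S_{ij}:=\frac1n\sum_{t=1}^n\operatorname{clip}\!\big[\{1-g_{ij}(X_t)\}\,\widehat Q_ig_{ij}(X_t)\big].
$$
5. Set $\widehat T_{ij}:=\widehat S_{ij}-\widehat S_{ji}$ and $\widehat T_{ii}:=0$. Among retained candidates, return $\hat\imath\in\arg\min_i\max_j\widehat T_{ij}$.

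Both probes have depth at most $k$. The number of calls to each kernel is at most $nk$ for the single-chain probe and at most $30\cdot9^m nk$ for the accelerated probe.

## 5 Finite-sample guarantees

### 5.1 Oracle inequality

**Theorem 5.1 (Bridge tournament oracle guarantee).** *Suppose (A1) and (A2) hold. Either use the single-chain probe and put $m=1$, or suppose that (A3) holds and use the accelerated probe of order $m$. Fix $o\in\{1,\dots,N\}$ and $\delta\in(0,1)$, and set*
$$
\Gamma_i:=\min\{1,\gamma_ikm\},\qquad
\rho:=H^2(p_o,p)+\frac{\log(4N/\delta)}n.
$$
*With probability at least $1-\delta$,*
$$
H^2(p_{\hat\imath},p)\le\frac{C\rho}{\min\{\Gamma_o,\Gamma_{\hat\imath}\}} \tag{4}
$$
*and*
$$
\inf_{a\in\mathbb R}\ \mathbb E_{p_o}\min\Big\{1,\Big(\log\frac{u_{\hat\imath}}{u_o}-a\Big)^2\Big\}\le\frac{C\rho}{\Gamma_o}. \tag{5}
$$

Taking $o$ to be the best candidate gives the oracle inequality. If a fraction $\epsilon$ of $p_o$ is replaced by arbitrary contamination, then $H^2(p_o,p)\le2\epsilon$.

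Bound (5) requires a gap only for the comparator. It shows that the selected energy is accurate up to an additive constant on most of the comparator's mass, even if no other kernel mixes.

The theorem extends to infinite classes by discretization. Suppose $\log u_\theta(x)$ is $\Lambda$-Lipschitz in $\theta$ on the unit ball of $\mathbb R^d$. A $1/(\Lambda n)$-net has at most $(1+2\Lambda n)^d$ points. It approximates every normalized log-density within $2/n$, and hence every density within $2/n$ in $H^2$. Thus (4) holds for the whole class with $\log N$ replaced by $d\log(2+2\Lambda n)$.

### 5.2 Minimax rate

Define $m_\star:=\min\{k,\log B\}$ and
$$
\Psi(m):=\min\left\{1,\ \Big(\eta+\frac{\log N}n\Big)\Big(1+\frac1{\gamma km}\Big)+\frac{\log N}{\gamma B}\right\}.
$$

**Theorem 5.2 (Minimax risk).** *For all integers $N\ge2$, $n,k\ge1$ and $B\ge3$, and all $\gamma\in(0,1]$ and $\eta\in[0,1]$,*
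$$
c\,\Psi(m_\star)\le\mathcal R\le C\,\Psi(1).
$$
*If $B\ge(nk)^2$, then also $\mathcal R\le C\,\Psi(m_\star)$.*

When $B\ge(nk)^2$, the term $\log N/(\gamma B)$ is dominated by the others, which gives the formula in the abstract. The factor multiplying the classical rate is then bounded exactly when
$$
k\gtrsim\max\Big\{\frac1{\sqrt\gamma},\ \frac1{\gamma\log B}\Big\}.
$$

Two cases need no large budget.

- If $k=1$ and $B\ge n$, the risk is of order $\min\{1,(\eta+\log N/n)/\gamma\}$. Additional one-step calls do not improve this rate.
- If $k\ge1/\gamma$, the risk is of order $\min\{1,\eta+\log N/n+\log N/(\gamma B)\}$.

## 6 Discussion

Spectral gaps can replace partition functions in robust hypothesis selection. The price is determined by how far the available chains travel from the data. In the lower bound, a wrong candidate hides mass at the end of a thin path, and $B$ chains of length $k$ explore that path only to distance of order $\sqrt{km_\star}$.

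The results have three limitations. For $1\ll k\ll1/\gamma$ and $B<(nk)^2$, our bounds can differ by a factor of order $m_\star$. The lower bound concerns learners that return a candidate. Finally, the tournament evaluates $N^2$ scores, so its application to large nets is a statistical result and is not computationally efficient.

## Appendix A. Proofs of the upper bounds

### A.1 Probe bounds

Write $Q_if(x):=\mathbb E\,\widehat Q_if(x)$ and $\mathcal E_i(f):=\langle f,Q_if\rangle_i$.

**Lemma A.1 (Probe bounds).** *Under the conditions of Theorem 5.1, for bounded $f$ and $X\sim p_i$,*
$$
\mathbb E\,\widehat Q_if(X)=0,\qquad
\mathbb E\{\widehat Q_if(X)\}^2\le2\mathcal E_i(f),\qquad
\mathcal E_i(f)\ge\frac{\Gamma_i}{120}\operatorname{Var}_{p_i}(f).
$$

*Proof.* We omit the index $i$. The first claim follows from invariance.

*Single-chain probe.* Here $Q=I-\bar K^k$, and invariance gives the second claim with equality. For centered $f$, the bound $\|Kf\|\le\|f\|$ and (A2) give
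$$
\|\bar Kf\|^2\le\tfrac12\|f\|^2+\tfrac12\langle f,Kf\rangle\le(1-\gamma/2)\|f\|^2.
$$
Therefore $\mathcal E(f)\ge(1-e^{-k\gamma/4})\operatorname{Var}(f)\ge\frac18\min\{1,k\gamma\}\operatorname{Var}(f)$.

*Accelerated probe.* Put $q:=1-F_m$. Since $\sum_la_l=F_m(1)=1$, we have $Q=q(\bar K^s)$. We first show that
$$
\tfrac1{15}\min\{1,m^2(1-z)\}\le q(z)\le1\qquad(0\le z\le1). \tag{6}
$$
The case $z=1$ is immediate. Otherwise write $z=\cos2\varphi$ with $\varphi\in(0,\pi/4]$. Then
$$
F_m(z)=\frac{\sin^2((m+1)\varphi)}{(m+1)^2\sin^2\varphi}\ge0,
\qquad
q(z)=\frac2{(m+1)^2}\sum_{a,b=0}^m\sin^2((a-b)\varphi).
$$
If $(m+1)\varphi\le\pi/2$, use $|\sin y|\ge2|y|/\pi$ for $|y|\le\pi/2$, and $1-z\le2\varphi^2$, to obtain
$$
q(z)\ge\frac{8\varphi^2}{\pi^2}\cdot\frac{(m+1)^2-1}6\ge\frac{2m^2(1-z)}{3\pi^2}\ge\frac{m^2(1-z)}{15}.
$$
If $(m+1)\varphi>\pi/2$, then $\sin\varphi\ge2\sqrt2\,\varphi/\pi$ gives $F_m(z)\le1/2$. This proves (6).

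On centered functions, the spectrum of $\bar K^s$ lies in $[0,(1-\gamma/2)^s]$. On this interval, $1-z\ge\frac14\min\{1,s\gamma\}$. Since $s\ge k/(2m)$, the third claim follows from (6) and the spectral theorem.

For the second claim, the recursion $T_{d+1}=2zT_d-T_{d-1}$ shows that the absolute coefficients of $T_d$ sum to at most $3^d$. Hence $\sum_l|a_l|\le3^m$. Also, (6) gives $1-z^l\le15q(z)$ for $l\le m$ and $z\in[0,1]$. A stationary chain therefore satisfies
$$
\mathbb E\{f(x_0)-f(x_{ls})\}^2=2\langle f,(I-\bar K^{ls})f\rangle\le30\,\mathcal E(f).
$$
By Minkowski's inequality, the contribution $\sum_la_l\{f(x_0)-f(x_{ls})\}$ of one chain has second moment at most $30\cdot9^m\mathcal E(f)=R\,\mathcal E(f)$. The chains are independent given $X$, so
$$
\mathbb E\{\widehat Qf(X)\}^2\le\|Qf\|^2+\mathcal E(f)\le2\mathcal E(f),
$$
where the last step uses $q^2\le q$ on $[0,1]$. ∎

### A.2 Population moments

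In the next two lemmas, $\kappa>0$ and $g=p_j/(p_j+\kappa p_i)$, with value $1/2$ where both densities vanish. The critic $g_{ij}$ has this form with $\kappa=c_{ij}Z_i/Z_j$.

**Lemma A.2 (Sign reversal).** *Let $G:=\{1-g(X)\}\widehat Q_ig(X)$. If $X\sim p_i$, then $\mathbb EG=-\mathcal E_i(g)$. If $X\sim p_j$, then $\mathbb EG=\kappa\mathcal E_i(g)$. In both cases $\mathbb EG^2\le2|\mathbb EG|$.*

*Proof.* Under $p_i$, both claims follow from Lemma A.1 and $0\le g\le1$. Under $p_j$, identity (1) gives $\mathbb EG=\kappa\langle g,Q_ig\rangle_i$ and
$$
\mathbb EG^2=\kappa\,\mathbb E_{p_i}\big[g(1-g)(\widehat Q_ig)^2\big]\le\tfrac\kappa2\,\mathcal E_i(g).\qquad∎
$$

**Lemma A.3 (Separation at a median).** *If $p_j(g\ge\frac12)\ge\frac14$ and $p_j(g\le\frac12)\ge\frac14$, then*
$$
\operatorname{Var}_{p_j}(g)+\kappa\operatorname{Var}_{p_i}(g)\ge\frac{H^2(p_i,p_j)}{256},
\qquad
\mathbb E_{p_j}(g-\tfrac12)^2\le5\operatorname{Var}_{p_j}(g).
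$$

*Proof.* Put $\alpha:=\mathbb E_{p_j}g$ and $\beta:=\mathbb E_{p_i}g$. The hypothesis gives $\alpha\in[1/8,7/8]$. Integrating (1) against $1$ and against $g$ yields
$$
1-\alpha=\kappa\beta,\qquad \mathbb E_{p_j}g^2+\kappa\mathbb E_{p_i}g^2=\alpha.
$$
The weighted sum of variances is therefore $\alpha-\alpha^2-\kappa\beta^2=(1-\alpha)(\alpha-\beta)$, which is (3). For the first claim, it remains to show that $\alpha-\beta\ge H^2(p_i,p_j)/32$.

If $\kappa\ge14$, then $\beta\le1/16$. Hence $\alpha-\beta\ge1/16$, which suffices because $H^2\le2$.

Otherwise $1/8\le1-\alpha\le\kappa<14$. Integrating over $\{p_i+p_j>0\}$,
$$
\begin{aligned}
\alpha-\beta&=\int(p_j-p_i)\Big(g-\frac1{1+\kappa}\Big)
=\frac\kappa{1+\kappa}\int\frac{(p_j-p_i)^2}{p_j+\kappa p_i}\\
&\ge\frac{\min\{1,\kappa\}}{1+\kappa}\int\frac{(p_j-p_i)^2}{p_j+p_i}
\ge\frac{H^2(p_i,p_j)}{15}.
\end{aligned}
$$

For the second claim, $|g-\alpha|\ge|\alpha-\frac12|$ holds on one of the two events in the hypothesis. Thus $(\alpha-\frac12)^2\le4\operatorname{Var}_{p_j}(g)$. Adding the variance completes the proof. ∎

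### A.3 Concentration under misspecification

**Lemma A.4 (Clipped averages).** *Suppose $H(P,P')\le h$, $\mathbb E_{P'}G=D\ge0$ and $\mathbb E_{P'}G^2\le2D$. Let $G_1,\dots,G_n$ be independent copies of $G$ under $P$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$
\frac1n\sum_{t=1}^n\operatorname{clip}(G_t)\ge\frac D4-18\Big(h^2+\frac xn\Big).
$$

*Proof.* Let $\psi:=\operatorname{clip}(G)$. Since $(|G|-1)_+\le G^2/4$, we have $\mathbb E_{P'}\psi\ge D/2$. Also $\mathbb E_{P'}\psi^2\le2D$.

Identify the laws with their densities and put $\zeta:=\sqrt P-\sqrt{P'}$. Then $P-P'=2\zeta\sqrt{P'}+\zeta^2$, so Cauchy–Schwarz gives
$$
|\mathbb E_P\psi-\mathbb E_{P'}\psi|\le2h\sqrt{2D}+h^2\le D/8+17h^2.
$$
Moreover, $P\le2P'+2\zeta^2$ gives $v:=\mathbb E_P\psi^2\le4D+2h^2$. By Bernstein's inequality, with probability at least $1-e^{-x}$, the sample mean falls below $\mathbb E_P\psi$ by at most
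$$
\sqrt{\frac{2vx}n}+\frac{4x}{3n}\le\frac v{32}+\frac{18x}n\le\frac D8+h^2+\frac{18x}n.
$$
Combining the bounds proves the claim. ∎

### A.4 Proof of Theorem 5.1

Set $h:=H(p_o,p)$ and $x:=\log(4N/\delta)$. If $\rho>1/64$, both conclusions are trivial for large $C$. We may therefore assume that $n\ge64x$ and that the total variation distance between $p$ and $p_o$ is at most $h\le1/8$.

*Centering.* Since $p(u_o=0)\le1/8$, Hoeffding's inequality shows that $o$ is retained except with probability $e^{-x}$.

For each $i\ne o$, apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) to $u_o(Y_t)/u_i(Y_t)$. The empirical and true distribution functions differ by at most $1/8$, except with probability $2e^{-n/32}\le2e^{-x}$. On these events, each retained $i\ne o$ satisfies
$$
p_o(g_{io}\ge\tfrac12)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14,
\qquad p_o(g_{io}\le\tfrac12)\ge\tfrac14. \tag{7}
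$$

*Scores.* Condition on $Y_1,\dots,Y_n$. For retained $i\ne o$, put
$$
\kappa_i:=c_{io}Z_i/Z_o,\qquad D_i:=\kappa_i\mathcal E_i(g_{io})+\mathcal E_o(g_{oi}).
$$
The joint laws of a starting point and its probe under $p$ and under $p_o$ are at Hellinger distance $h$, because the probe has the same conditional law in both. By Lemma A.2, we may apply Lemma A.4 to $\widehat S_{io}$ and to $-\widehat S_{oi}$. Except with probability $2(N-1)e^{-x}$,
$$
\widehat T_{io}\ge D_i/4-36\rho\qquad\text{for all retained }i\ne o.
$$
The total failure probability is at most $4Ne^{-x}=\delta$.

*Comparison.* Antisymmetry and $D_i\ge0$ give $\max_j\widehat T_{oj}\le36\rho$. If $\hat\imath=o$, there is nothing to prove. Otherwise,
$$
D_{\hat\imath}/4-36\rho\le\widehat T_{\hat\imath o}\le\max_j\widehat T_{\hat\imath j}\le\max_j\widehat T_{oj}\le36\rho.
$$
Write $g:=g_{\hat\imath o}=1-g_{o\hat\imath}$. Lemma A.1 now yields
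$$
\Gamma_o\operatorname{Var}_{p_o}(g)+\Gamma_{\hat\imath}\,\kappa_{\hat\imath}\operatorname{Var}_{p_{\hat\imath}}(g)\le C\rho.
$$
By (7) and Lemma A.3, $H^2(p_{\hat\imath},p_o)\le C\rho/\min\{\Gamma_o,\Gamma_{\hat\imath}\}$. The triangle inequality gives (4).

For (5), let $w:=\log\{u_o/(c_{\hat\imath o}u_{\hat\imath})\}$. Then $|g-\frac12|=\frac12|\tanh(w/2)|\ge\frac15\min\{1,|w|\}$ holds $p_o$-almost surely. The second claim of Lemma A.3 completes the proof. ∎

### A.5 Upper bounds in Theorem 5.2

The selector does not depend on $\delta$. Integrating (4) therefore gives
$$
\mathbb EH^2(p_{\hat\imath},p)\le\frac{C(\eta+\log N/n)}{\min\{1,\gamma km\}}. \tag{8}
$$

Let $k':=\min\{k,\lceil1/\gamma\rceil\}$. If $B<k'$, then $\Psi(1)\ge\log2$ and the bound $\mathcal R\le C\Psi(1)$ is trivial. Otherwise, use single chains of length $k'$ and samples of size $n':=\min\{n,\lfloor B/k'\rfloor\}$. We have
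$$
\frac1{n'}\le\frac1n+\frac{2k'}B,\qquad
\frac1{\min\{1,\gamma k'\}}\le1+\frac1{\gamma k},\qquad
\frac{k'}{\min\{1,\gamma k'\}}\le\frac2\gamma.
$$
Thus (8) gives $\mathcal R\le C\Psi(1)$.

Now suppose $B\ge(nk)^2$. If $B<270^4$, then $m_\star\le23$ and the preceding bound suffices. Otherwise, use the accelerated probe with
$$
m:=\min\{k,\lfloor\log_9(\sqrt B/30)\rfloor\}.
$$
It makes at most $\sqrt B\,nk\le B$ calls to each kernel. Since $\sqrt B/30\ge9B^{1/4}$, we have $m\ge m_\star/9$. Thus (8) gives $\mathcal R\le C\Psi(m_\star)$. ∎

## Appendix B. Proof of the lower bound

All spaces in this appendix are finite and carry counting measure. An instance is *admissible* if it belongs to the class defining $\mathcal R$. A kernel is *idle* at a point if it returns that point.

### B.1 Reduction to blind learners

Call a learner *blind* if it names no points and observes each held point $x$ only through $(u_1(x),\dots,u_N(x))$.

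**Lemma B.1 (Testing bound).** *Let $2\le N'\le N$, and consider $N'$ admissible instances on a common finite set $V$. Suppose that in instance $j$, every candidate $i\ne j$ has squared Hellinger error at least $\tau$. Suppose also that for every blind learner, with output law $P_j$ in instance $j$, there is a probability law $P_0$ such that*
$$
P_0(\hat\imath=j)\ge\frac{19}{20\sqrt{N'}}\,P_j(\hat\imath=j)\qquad(1\le j\le N'). \tag{9}
$$
*Then $\mathcal R\ge\tau/5$.*

*Proof.* Summing (9) shows that a blind learner has average success probability at most $20/(19\sqrt2)<3/4$.

Lift each instance to $V\times\{1,\dots,M\}$ by attaching a fresh uniform label to every data point and every kernel output. Map this set into a larger set $\mathcal X$ by a uniformly random injection. Outside the image, let all densities vanish and all kernels be idle. These operations preserve reversibility, the gap bound and Hellinger distances.

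A blind learner on $V$ can simulate any learner on $\mathcal X$. It displays each new data point or kernel output as a uniformly random unused element of $\mathcal X$, and it treats every named point as lying outside the image.

Revealing the injection one point at a time couples the simulation to the real interaction until a label repeats or a named point lies in the image. At most $T:=2n+(N+1)B$ points are held. The coupling therefore fails with probability at most
$$
\frac{T^2}M+\frac{B|V|M}{|\mathcal X|-T}.
$$
This is at most $1/20$ if we take $M$, and then $|\mathcal X|$, large enough. Hence some instance and injection force an error with probability at least $1/4-1/20=1/5$. ∎

### B.2 Terms that do not depend on depth

*Approximation.* Let every candidate be $\delta_0$, and let $p=(1-\eta/2)\delta_0+(\eta/2)\delta_1$. Every candidate has error in $[\eta/2,\eta]$, so $\mathcal R\ge\eta/2$.

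*Data.* Let $w:=\min\{1,\log N/(4n)\}$ and $V:=\{0\}\cup\{\pm1\}^N$. Let $U$ be uniform on the cube, and let $U_j$ be $U$ conditioned on $x_j=1$. Take $u_j=p_j=(1-w)\delta_0+wU_j$, and let each kernel sample exactly from its candidate.

In instance $j$ the data law is $p_j$, and $H^2(p_i,p_j)=w$ for $i\ne j$. Let $P_0$ be the output law when the data come from
$$
p_0:=\frac{(1-w)\delta_0+2wU}{1+w}.
$$
Since $p_j\le(1+w)p_0$ and $(1+w)^{2n}\le\sqrt N$, condition (9) holds with $N'=N$. Thus $\mathcal R\ge c\min\{1,\log N/n\}$.

*Calls.* Let $\tau:=\min\{1/2,\log N/(4\gamma B)\}$, $V:=\{0,\dots,N\}$ and $p:=\delta_0$. In instance $j$, set
$$
u_j=(1-\tau)\mathbf 1_{\{0\}},\qquad u_i=(1-\tau)\mathbf 1_{\{0\}}+\tau\mathbf 1_{\{i\}}\quad(i\ne j).
$$
On the support of $p_i$, the kernel $K_i$ resamples from $p_i$ with probability $\gamma$ and otherwise stays put. Elsewhere it is idle.

Let $P_0$ be the output law when every $u_i$ has the second form. This experiment can be coupled to instance $j$ until $K_j$ returns the point $j$, which each call does with probability at most $\gamma\tau$. Therefore
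$$
P_0(\hat\imath=j)\ge(1-\gamma\tau)^BP_j(\hat\imath=j)\ge N^{-1/2}P_j(\hat\imath=j).
$$
Lemma B.1 gives $\mathcal R\ge c\min\{1,\log N/(\gamma B)\}$.

### B.3 A path with a hidden trap

Set
$$
L:=1+\min\Big\{k,\ \big\lceil\sqrt{8k\log(40B)}\,\big\rceil\Big\},
\qquad A:=\frac1{16\gamma L}.
$$
Then $L^2\le Ckm_\star$. If $A<L$, then $1/(\gamma km_\star)\le C$, and Section B.2 already proves the lower bound. Assume from now on that $A\ge L$.

Fix an integer $r\ge2$. Let $V_1$ consist of a *bulk* of $b:=(r-1)L$ points, a *path* $\{1,\dots,L\}$, and a *trap* $*$. Give weight $1$ to every bulk and path point. The trap has weight $0$ in the *plain* chain and weight $A$ in the *trapped* chain.

Both chains stay put with probability $1/2$, and otherwise make the following move.

- From the bulk, go to path point $1$ with probability $1/(2b)$, and otherwise to a uniform bulk point.
- From path point $l$, go to $l-1$ or $l+1$ with equal probability. Here $0$ means a uniform bulk point. The point $L+1$ means $L$ in the plain chain and $*$ in the trapped chain.
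- From $*$, the trapped chain goes to $L$ with probability $1/(2A)$ and otherwise stays. The plain chain always stays.

Both chains satisfy detailed balance for their weights. Both have nonnegative spectrum because they are lazy.

**Lemma B.2 (Gap and travel time).** *Both chains have spectral gap at least $\gamma$. Started in the bulk, the plain chain reaches $L$ within $k$ steps with probability at most $1/(20B)$.*

*Proof.* Given $f$, let $f_0$ be its bulk average and let $f_l:=f(l)$ for $1\le l\le L$. Put $f_{L+1}:=f(*)$ for the trapped chain and $f_{L+1}:=f_L$ for the plain chain. Define
$$
S_0:=\sum_{x\in\text{bulk}}\{f(x)-f_0\}^2,\qquad S_1:=\sum_{l=0}^L(f_{l+1}-f_l)^2.
$$
Let $Z$ be the total weight. Summing over edges, and applying Jensen's inequality to the edges between the bulk and path point $1$, gives
$$
Z\langle f,(I-K)f\rangle\ge\tfrac14(S_0+S_1).
$$
By Cauchy–Schwarz, $(f_l-f_0)^2\le(L+1)S_1$ for every $l$. Therefore
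$$
Z\operatorname{Var}(f)\le S_0+(L+A)(L+1)S_1\le4AL(S_0+S_1).
$$
The gap is thus at least $1/(16AL)=\gamma$.

If $L=k+1$, the chain cannot reach $L$ in $k$ steps. Otherwise, let $h_t$ be its position on the path, with $h_t=0$ in the bulk. The process
$$
W_t:=\sum_{s<t}(h_{s+1}-h_s)\mathbf 1\{1\le h_s\le L-1\}
$$
is a martingale with increments in $[-1,1]$. Crossing the path from $1$ to $L$ increases it by $L-1$, which forces $\max_{t\le k}|W_t|\ge(L-1)/2$. By the maximal Azuma inequality, this has probability at most $2e^{-(L-1)^2/(8k)}\le1/(20B)$. ∎

### B.4 Terms that depend on depth

Let $V:=V_1^{N'}$. In instance $j$, candidate $j$ uses the plain chain in every coordinate. Each candidate $i\ne j$ with $i\le N'$ uses the trapped chain in coordinate $i$ and the plain chain elsewhere.

The function $u_i$ is the product of the coordinate weights, and $K_i$ moves all coordinates independently. Since the coordinate chains have nonnegative spectrum, Lemma B.2 shows that every $K_i$ has gap at least $\gamma$.

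We use two choices of parameters and data law.

**(a)** Take $N':=N$ and $r:=\max\{2,\lceil8n/\log N\rceil\}$. Let $p$ be uniform on $(V_1\setminus\{*\})^N$. Then $p_j=p$ in instance $j$, and $1/r\ge\frac1{16}\min\{1,\log N/n\}$.

**(b)** For $\eta>0$, take $N':=2$ and $r:=\lceil2/\eta\rceil$. Let $p$ be uniform on the product of the two bulks. Then $H^2(p_j,p)=2/r\le\eta$ in instance $j$, and $1/r\ge\eta/3$. Let candidates $3,\dots,N$ be point masses at one additional isolated point, with idle kernels.

In both cases the instances are admissible. The data law gives no mass to traps, so in instance $j$ every candidate $i\ne j$ has error at least
$$
\tau:=\frac A{rL+A}\ge\frac12\min\Big\{1,\frac1{16\gamma L^2r}\Big\}. \tag{10}
$$

It remains to verify (9). Fix a blind learner. Let $P_0$ describe the experiment with the same data law in which every candidate $i\le N'$ has a trap in coordinate $i$. Let $E_j$ be the event that $K_j$ is never called at a point whose $j$th coordinate is $L$.

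Until such a call occurs, coordinate $j$ never equals $*$. Up to that time, $P_0$ and $P_j$ have the same transition probabilities and the same observed values. Hence
$$
P_0(\hat\imath=j)\ge P_0(\hat\imath=j,E_j)=P_j(\hat\imath=j,E_j). \tag{11}
$$

In instance $j$, each kernel either moves coordinate $j$ by the plain chain or is idle. No observed value depends on that coordinate. We may therefore generate the learner's entire transcript first, and generate coordinate $j$ afterwards along the resulting forest of calls.

Given the transcript, all $2n$ data points have their $j$th coordinate in the bulk with probability at least $1/\sqrt{N'}$. In case (b) this probability is $1$. In case (a) it is
$$
(1-1/r)^{2n}\ge e^{-4n/r}\ge N^{-1/2}.
$$
The kernel $K_j$ is called at no more than $B$ points, each of which descends from a data point in fewer than $k$ steps. Lemma B.2 and a union bound give
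$$
P_j(E_j\mid\text{transcript})\ge\frac{19}{20\sqrt{N'}}.
$$
Together with (11), this proves (9).

Lemma B.1, inequality (10) and the bound $L^2\le Ckm_\star$ now yield
$$
\mathcal R\ge c\min\Big\{1,\frac{\log N}{n\gamma km_\star}\Big\}
\qquad\text{and}\qquad
\mathcal R\ge c\min\Big\{1,\frac\eta{\gamma km_\star}\Big\}.
$$
Averaging these two bounds and the three bounds of Section B.2 gives $\mathcal R\ge c\,\Psi(m_\star)$. This completes the proof of Theorem 5.2. ∎
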